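\documentclass{elsarticle}

\usepackage{amsmath,amssymb,latexsym}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Select}{\textsc{Select}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Faster tests of substitutability for strict and weak preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Croitoru and Mehlhorn~\cite{CM} decide in time $O(|U|^2\cdot N^2)$ whether a strict preference list of $N$ subsets of a universe $U$ is substitutable, and ask whether this extends to weak preferences. For strict lists that are coherent, as they assume, we give a deterministic test whose running time is linear in the size of the input, which is optimal. Arbitrary strict lists are tested in time $O(|U|\cdot N)$. We answer their question by testing arbitrary weak lists in time $O(|U|\cdot N\log N)$; the previous bound was cubic in $N$.
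\end{abstract}

\end{frontmatter}

A \emph{(weak) preference list} $\Y$ over a finite set $U$ consists of $N\ge 2$ distinct subsets of $U$, its \emph{members}, ranked by a complete and transitive relation $\succeq$ with strict part $\succ$. The empty set is a member of lowest rank. For $A\subseteq U$, let $C(A)$ be the set of best members contained in $A$. Following Sotomayor~\cite{So} and Aziz, Brill and Harrenstein~\cite{ABH}, we call $\Y$ \emph{substitutable} if for all $A\subseteq B\subseteq U$
\begin{itemize}
\item[(S1)] for every $X\in C(B)$ there is a $Y\in C(A)$ with $X\cap A\subseteq Y$, and
\item[(S2)] for every $Y\in C(A)$ there is an $X\in C(B)$ with $X\cap A\subseteq Y$.
\end{itemize}
A list without ties is \emph{strict}. For such a list $C(A)$ has a single element $f(A)$, and both conditions say that $f(B)\cap A\subseteq f(A)$. A strict list is \emph{coherent} if no member is contained in a later one.

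Strict lists were tested in time $O(|U|^3N^3)$ by Hatfield, Immorlica and Kominers~\cite{HIK}, in time $O(|U|^2N^3)$ in~\cite{ABH}, and in time $O(|U|^2N^2)$ by Croitoru and Mehlhorn~\cite{CM}. For weak lists, \cite{ABH} achieves $O(|U|^2N^2(N+s^2))$, where $s$ is the size of the largest indifference class. We know of no better bounds. These algorithms search through pairs of members. Ours perform one check for each pair consisting of a member and one of its elements. The resulting bounds are Corollaries~\ref{cor:linear}, \ref{cor:strict} and~\ref{cor:weak}.

We take $U=\{1,\dots,|U|\}$ and assume that a member is given by listing its elements. The input then has size
\[ L=|U|+\sum_{X\in\Y}(|X|+1)=O(|U|\cdot N). \]
All algorithms are deterministic and run on a RAM with words of $\Theta(\log L)$ bits. We abbreviate $X\cup\{a\}$ by $X+a$ and $X-\{a\}$ by $X-a$, and put $[I,K]=\{A: I\subseteq A\subseteq K\}$. Logarithms are binary.

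Call a member $X$ \emph{regular} if, for every $x\in X$, the set $X-x$ is a regular member and $X\succeq X-x$. In particular, $\emptyset$ is regular. Every subset of a regular member $X$ is a regular member that is no better than $X$, and so $|X|\le\log N$. Let $\Y^*$ be the sublist of regular members, and call $\Y$ \emph{regular} if $\Y=\Y^*$. Our first lemma extends the observation in~\cite{CM} that coherent substitutable lists are closed under subsets.

\begin{lemma}\label{lem:regular}
$\Y$ is substitutable if and only if $\Y^*$ is substitutable and every irregular member $A$ contains a regular member $X$ with $X\succ A$.
\end{lemma}
\pf If the condition on irregular members holds, none of them is ever chosen, and $\Y$ and $\Y^*$ induce the same $C$. It remains to derive this condition from substitutability of $\Y$. If $X\in C(X)$ and $x\in X$, then (S1) gives $X-x\in C(X-x)$, and clearly $X\succeq X-x$. By induction on $|X|$, every $X$ with $X\in C(X)$ is regular. As $X\in C(A)$ implies $X\in C(X)$, only regular members are chosen. Hence for an irregular member $A$, any $X\in C(A)$ is regular and satisfies $X\succ A$. \eop

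We shall repeatedly use \emph{batched look-ups}. Suppose that certain objects carry tables with keys from $U$, and that a collection of queries (object, key) is known. Group the queries by object. For each queried object, load its table into a scratch array indexed by $U$, answer its queries, and erase the loaded entries. The time is linear in the number of queries plus the total size of the queried tables.

\begin{lemma}\label{lem:facets}
In time $O(L)$ one can find $\Y^*$ and, for every regular member $X$ and every $x\in X$, a pointer to the member $X-x$.
\end{lemma}
\pf One bucket sort turns all members into increasing words over $U$. We build their trie level by level, using the scratch array to split the words at a node by their next letter. This takes time $O(L)$.

Now treat the members in order of size. Let $X$ have size $d\ge 1$ and last letter $a$. If its parent $X-a$ in the trie is not a regular member, $X$ is irregular. Otherwise we have a pointer to $X-a-x$ for each $x\in X-a$. The set $X-x$, if it occurs in the trie, is the child of $X-a-x$ with letter $a$. One batch finds these children for all members of size $d$, and regularity can then be read off its definition. Each trie node is queried in at most one batch. \eop

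We begin with strict preferences. Up to and including Lemma~\ref{lem:build}, $\Y$ is strict and regular, so that each member precedes its proper subsets.

We attach a binary \emph{decision tree} to $\Y$. Each node is a pair $(I,K)$, where $I$ is a member and $I\subseteq K\subseteq U$. The root is $(\emptyset,U)$. The \emph{top} of $(I,K)$ is the first member $T$ in the interval $[I,K]$. If $T=I$, then $I$ is the only member in the interval and the node is a leaf. Otherwise we choose any \emph{pivot} $y\in T-I$ and give the node the left child $(I,K-y)$ and the right child $(I+y,K)$. Note that $I+y$ is a member, being a subset of $T$.

The intervals of the leaves partition $2^U$, and each contains exactly one member, its lower end. So each member $X$ has its own leaf $(X,K_X)$, with which we identify it. For $A\subseteq U$, let $g(A)$ be the unique member $X$ with $A\in[X,K_X]$. Passing to a right child changes neither $K$ nor the top. Therefore
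\begin{equation}\label{eq:top}
\text{the top $T$ of $(I,K)$ is the rightmost leaf of its subtree, and $K_T=K$.}
\end{equation}
For $x\in X\in\Y$, let $\delta(X,x)$ be the member $X'$ with $K_{X'}=K_X-x$, if there is one. It is unique, since it must equal $g(K_X-x)$.

As an illustration, take $U=\{a,b,c\}$ and, omitting braces, $\Y=(ac,ab,bc,a,b,c,\emptyset)$. With alphabetically first pivots we get $K_{ac}=abc$, and $K_X=X$ for the other members. Thus $\delta(ac,a)=bc$, $\delta(ac,c)=ab$ and $\delta(ab,a)=\delta(bc,c)=b$.

These objects have a known meaning when $\Y$ is substitutable. In that case $f$ is path independent, and by a theorem of Koshevoy~\cite{Ko} it selects the extreme points in a convex geometry~\cite{EJ}, apart from alternatives that are never chosen. The $K_X$ are the closed sets, and $\delta$ is the covering relation. Our tree then corresponds to the computation trees from which Gordon and McMahon~\cite{GM} derive interval partitions for greedoids. The point for testing is that the tree is defined whether or not $\Y$ is substitutable, and that it can be built and checked without writing down any $K_X$. Our proofs do not rely on the results just cited.

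\begin{lemma}\label{lem:fg}
If $\Y$ is strict, regular and substitutable, then $f=g$.
\end{lemma}
\pf We show that $I\subseteq f(A)$ for every node $(I,K)$ and every $A\in[I,K]$. This is trivial at the root and is inherited by left children. Suppose it holds at a node $(I,K)$ with pivot $y$. Then $f(K)\in[I,K]$, so $f(K)$ is the top and contains $y$. By substitutability, $y\in f(A)$ for all $A\in[I+y,K]$. Thus the claim holds at the right child. At a leaf $(X,K_X)$ it gives $f(A)\in[X,K_X]$, that is, $f(A)=X$. \eop

\begin{theorem}\label{thm:strict}
A strict regular list is substitutable if and only if, for every member $X$ and every $x\in X$, the member $\delta(X,x)$ exists and $X\succ\delta(X,x)$. In that case, also $X-x\subseteq\delta(X,x)$.
\end{theorem}
\pf Let $\Y$ be substitutable and put $X'=f(K_X-x)$. By Lemma~\ref{lem:fg}, $f(K_X)=X$ and $K_X-x\subseteq K_{X'}$. The first fact gives $X\succ X'$ and $X-x\subseteq X'$. Suppose that some $z\in K_{X'}$ lies outside $K_X-x$. Then $f(K_X-x+z)=X'\ne X$. Hence $z\neq x$, and so $z\notin K_X$. As $z\notin X'$, substitutability yields $z\notin f(K_X+z)$. It follows that $g(K_X+z)=f(K_X+z)=f(K_X)=X$, which contradicts $z\notin K_X$. Thus $X'=\delta(X,x)$.

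For the converse, let $X$ be a member and $A\subseteq K_X$. As long as there is an $x\in X-A$, replace $X$ by $\delta(X,x)$. Each step preserves $A\subseteq K_X$, shrinks $K_X$ and moves down the list. The process ends with $X\subseteq A\subseteq K_X$, that is, at $g(A)$. Therefore
\begin{equation}\label{eq:walk}
A\subseteq K_X \quad\text{implies}\quad X\succeq g(A)\ \text{ and }\ K_{g(A)}\subseteq K_X .
\end{equation}
Any member $Y\subseteq A$ is contained in $K_{g(A)}$, so $g(A)\succeq g(Y)=Y$. This proves $f=g$.

Now let $A\subseteq B$, $X=f(B)$, $Y=f(A)$ and $x\in X-Y$. Then $Y\subseteq K_X-x=K_{\delta(X,x)}$. Applying~\eqref{eq:walk} to this inclusion gives $A\subseteq K_Y\subseteq K_X-x$. So $x\notin A$, and we conclude that $X\cap A\subseteq Y$. \eop

To compute $\delta$, we use that two elements can be deleted from a set in either order. Let $X$ be any member but the first. The highest node with top $X$ is a left child. Let $p(X)$ and $y(X)$ be the top and the pivot of its parent. By~\eqref{eq:top},
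\[ K_X=K_{p(X)}-y(X), \qquad\text{that is,}\qquad \delta(p(X),y(X))=X. \]
We call the pairs $(p(X),y(X))$ \emph{basic}. They are exactly the pairs (top, pivot) of the inner nodes. The next lemma reduces all other values of $\delta$ to these.

\begin{lemma}\label{lem:square}
Let $x\in X\in\Y$, where $(X,x)$ is not basic. Then $P=p(X)$ and $y=y(X)$ are defined, and $x\in P-y$. If $W=\delta(P,x)$ exists, then $|K_W|=|K_X|$, the leaf $W$ lies to the left of the leaf $X$, and
\[ K_X-x=K_W-y. \]
If $\Y$ is substitutable, then $y\in W$.
\end{lemma}
\pf The path from the root to $X$ turns right at a node $t=(I,K)$ with pivot $x$. Since $(X,x)$ is not basic, $X$ is the top neither of $t$ nor of its right child $t'$. So the highest node with top $X$ lies strictly below $t'$, and its parent belongs to the subtree of $t'$. This gives $I+x\subseteq P\subseteq K_P\subseteq K$ and $y\ne x$.

Consequently $K_W=K_P-x$ lies in $[I,K-x]$, and the leaf $W=g(K_W)$ is in the left subtree of $t$. The two equations follow from $K_W=K_P-x$ and $K_X=K_P-y$. If $\Y$ is substitutable, then $y\in P-x\subseteq W$ by Theorem~\ref{thm:strict}. \eop

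A \emph{spine} is a path that starts at the root or at a right child and follows left children down to a leaf. The spines partition the nodes, and $I$ is constant along each of them. The path from the root to $X$ meets exactly $|X|+1$ spines.

\begin{lemma}\label{lem:build}
A decision tree of a strict regular list, with the top, the pivot and the number $|K|$ stored at its nodes, can be built in time $O(L)$.
\end{lemma}
\pf One recursive call builds one spine. It receives the sequence $S$, in order of preference, of the members in the interval of the first node. The set $I$ is kept in a global Boolean array. Of the sets $K$ we keep only their sizes.

Give each $X\in S$ other than $I$ the label $a(X)=\min(X-I)$, and put $X$ into a bucket for this label. The member $X-a(X)$ also belongs to $S$, and Lemma~\ref{lem:facets} provides a pointer to it. Declaring it the parent of $X$ yields an auxiliary tree on $S$ with root $I$. The labels on the path from $X$ to the root are the elements of $X-I$. Hence, for $y\notin I$, the members of $S$ that contain $y$ are those in the subtrees rooted in bucket $y$.

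We walk down the spine and remove members from the auxiliary tree, so that the remaining ones are those in the interval of the current node. Its top $T$ is the first remaining member, found by a pointer that only advances in $S$. If $T=I$, the spine ends. Otherwise we take the pivot $y=a(T)$. We traverse and unlink the remaining subtrees rooted in bucket $y$, and assign their members to the right child of the current node. Every bucket is scanned at most once, and every member is removed at most once. When the spine is finished, one pass through $S$ empties the buckets and produces the ordered sequences for all right children. We then recurse on these.

Apart from finding the labels, a call takes time $O(|S|)$. A member $X$ takes part in $|X|+1$ calls. The set $I$ grows from each of these calls to the next, so a single scan of the sorted elements of $X$ finds all its labels. The total time is $O(L)$. \eop

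\begin{figure}[t]
\hrule\smallskip
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\quad\=\kill
\textbf{1. Building the tree}\\
\>\textbf{if} some member is irregular \textbf{then reject};\\
\>build the decision tree and record $\delta$ for the basic pairs;\\[4pt]
\textbf{2. Computing and checking $\delta$}\\
\>\textbf{for} $j:=|U|$ \textbf{downto} $0$ \textbf{do}\\
\>\>\textbf{for all} $X$ with $|K_X|=j$, from left to right, and \textbf{all} $x\in X$ \textbf{do}\\
\>\>\>\textbf{if} $(X,x)$ is not basic \textbf{then}\\
\>\>\>\>$W:=\delta(p(X),x)$;\\
\>\>\>\>\textbf{if} $y(X)\notin W$ \textbf{then reject};\\
\>\>\>\>$\delta(X,x):=\delta(W,y(X))$;\\
\>\>\>\textbf{if} $\delta(X,x)\succ X$ \textbf{then reject};\\[4pt]
\textbf{3. Accept}
\end{tabbing}
\hrule
\caption{The linear-time test for a coherent strict list.}\label{fig:alg}
\end{figure}

Figure~\ref{fig:alg} puts the pieces together.

\begin{corollary}\label{cor:linear}
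Substitutability of a coherent strict preference list can be decided in time $O(L)$.
\end{corollary}
\pf By Lemma~\ref{lem:regular}, a coherent list with an irregular member is not substitutable. So let the list be regular. By Lemma~\ref{lem:square} and induction, phase 2 reads only values of $\delta$ that it has already computed, and every value it writes is correct. By Theorem~\ref{thm:strict} and the last assertion of Lemma~\ref{lem:square}, it rejects exactly when the list is not substitutable.

Phase 1 takes time $O(L)$ by Lemmas~\ref{lem:facets} and~\ref{lem:build}. We store $\delta(X,\cdot)$ in a table with the $|X|$ keys $x\in X$, and enter the basic values in one batch. A stable bucket sort of the leaves by $|K_X|$ gives the order for phase 2.

Round $j$ starts with two batches. The first retrieves all values $W=\delta(p(X),x)$ needed in the round; they were completed in round $j+1$. The second finds the addresses of the entries $\delta(W,y(X))$, or detects that $y(X)\notin W$. The round then fills in the entries from left to right, in constant time each. The first batch queries only members of round $j+1$, and the second only members of round $j$. So phase 2 loads each table at most twice and takes time $O(L)$. \eop

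\begin{corollary}\label{cor:strict}
Substitutability of an arbitrary strict preference list can be decided in time $O(\min\{|U|\cdot N,\ L\log N\})$.
\end{corollary}
\pf Apply Corollary~\ref{cor:linear} to $\Y^*$. If $\Y^*$ is substitutable, then by Lemmas~\ref{lem:regular} and~\ref{lem:fg} it remains to check $g(A)\succ A$ for each irregular member $A$. The tree has depth at most $|U|$, so descending it once for each $A$ gives the first bound.

For the second bound, send all these sets down the tree together. At a spine, load the positions of its pivots into the scratch array. Each set $A$ that has arrived there finds, in time $O(|A|+1)$, the first pivot it contains, and leaves the spine to the right at that node. If there is none, it goes to the leaf of the spine. It visits $|g(A)|+1\le 1+\log N$ spines in all. \eop

We turn to weak preferences. Let $u$ assign to the members integers in $\{0,\dots,N-1\}$ such that $X\succeq Y$ if and only if $u(X)\ge u(Y)$. Up to and including Lemma~\ref{lem:select}, $\Y$ is regular and may have ties. For $A\subseteq U$ put
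\[ v(A)=\max\{u(X): X\in\Y,\ X\subseteq A\},\qquad \tau(A)=\{a\in U: v(A+a)=v(A)\}. \]
Then $v$ is monotone, $A\subseteq\tau(A)$, and $v(X)=u(X)$ for members $X$. For a strict list, $\tau(X)$ consists of the alternatives to which $X$ is insensitive in the sense of~\cite{CM}.

\begin{lemma}\label{lem:closure}
Let $\Y$ be regular and substitutable, and let $A\subseteq B\subseteq U$.
\begin{itemize}
\item[(a)] If $v(A)=v(B)$, then $v(A\cup D)=v(B\cup D)$ for all $D\subseteq U$. In particular, $\tau(A)=\tau(B)$.
\item[(b)] $\tau(A)\subseteq\tau(B)$ and $v(\tau(A))=v(A)$.
\end{itemize}
\end{lemma}
\pf (a) Take $Y\in C(A)$. Then $Y\in C(B)$, and (S2) provides an $X\in C(B\cup D)$ with $X\cap B\subseteq Y$. This $X$ is contained in $A\cup D$.

(b) For $a\in\tau(A)$, part (a) applied to $A\subseteq A+a$ with $D=B$ gives $v(B)=v(B+a)$. This is the first claim. It shows that the elements of $\tau(A)$ can be added to $A$ one at a time without changing $v$. \eop

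We write $X\equiv Y$ if $X$ and $Y$ are both members, $u(X)=u(Y)$ and $\tau(X)=\tau(Y)$. For $x\in X\in\Y$, the role of $K_X-x$ is now played by
\[ M(X,x)=(X-x)\cup\{w\in\tau(X)-X:\ X+w\not\equiv X\ \text{ and }\ X-x+w\not\equiv X\}. \]
The moves in this definition are patterned on basis exchange in matroids. Under a different axiom, path independence of correspondences, Bando, Imamura and Kawase~\cite{BIK} show that the chosen sets form a generalized matroid. We use only (S1) and (S2).

\begin{theorem}\label{thm:weak}
A regular list is substitutable if and only if, for every member $X$ and every $x\in X$ with $X-x\not\equiv X$, there is a member $X'$ such that
\begin{equation}\label{eq:weak}
X-x\subseteq X',\qquad u(X')<u(X),\qquad M(X,x)\subseteq\tau(X')\subseteq\tau(X).
\end{equation}
In that case, for each such pair $(X,x)$, some element of $C(M(X,x))$ contains $X-x$, and every element that does so satisfies~\eqref{eq:weak}.
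\end{theorem}
\pf Let $\Y$ be substitutable and $X-x\not\equiv X$. Put $K=\tau(X)$ and $M=M(X,x)\subseteq K$. By Lemma~\ref{lem:closure}, we have $X\in C(K)$, $\tau(K)=K$, and $Y\equiv X$ for all $Y\in C(K)$. By (S1), some $X'\in C(M)$ contains $X-x$. For every such $X'$, Lemma~\ref{lem:closure} gives $M\subseteq\tau(M)=\tau(X')\subseteq K$. It remains to prove $v(M)<u(X)$.

Suppose not, so that $C(M)\subseteq C(K)$. Among the elements of $C(M)$ containing $X-x$, choose $X'$ minimal under inclusion. Write $X'=(X-x)\cup W$ with $W\subseteq M-X$. As $X'\equiv X$, the set $W$ is not empty, and by the definition of $M$ it is not a singleton. Take distinct $w,w'\in W$ and put $A=(X\cup W)-w$. Since $X\subseteq A\subseteq K$, we have $C(A)\subseteq C(K)$.

By (S1), applied to $X'\in C(K)$, some element of $C(A)$ contains $X'\cap A=X'-w=A-x$. It cannot be $X'-w$, by minimality, so it is $A$. Thus $A$ is a member, and so is its subset $X+w'$. As $X\subseteq X+w'\subseteq K$, we get $X+w'\in C(K)$. Hence $X+w'\equiv X$, contrary to $w'\in M$.

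For the converse, we first show that for every member $X$ and every $A\subseteq\tau(X)$ there is a member $Y$ with
\begin{equation}\label{eq:claim}
X\cap A\subseteq Y\subseteq A\subseteq\tau(Y)\subseteq\tau(X)\qquad\text{and}\qquad u(Y)\le u(X).
\end{equation}
We fix $A$ and use lexicographic induction on $(u(X),|X\triangle A|)$. If $X\subseteq A$, take $Y=X$. Otherwise pick $x\in X-A$ and define a member $X_1$ by the first case that applies.
\begin{itemize}
\item If $X-x\equiv X$, let $X_1=X-x$.
\item If some $w\in A$ lies outside $M(X,x)$, then $w\in\tau(X)-X$. Choose $X_1\in\{X+w,\ X-x+w\}$ with $X_1\equiv X$.
\item If $A\subseteq M(X,x)$, let $X_1$ be the member $X'$ of~\eqref{eq:weak}.
\end{itemize}
In all cases $X\cap A\subseteq X_1$ and $A\subseteq\tau(X_1)\subseteq\tau(X)$. In the first two cases $u$ is unchanged and the distance to $A$ drops. In the third, $u$ drops. So the induction hypothesis applies to $X_1$ and yields~\eqref{eq:claim}.

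Suppose now that $A$ is itself a member. If $a\in A-Y$, then $Y+a$ is a member, and $u(Y+a)=u(Y)$ because $a\in\tau(Y)$. No member containing $Y$ has a smaller value than $Y$, so~\eqref{eq:weak} cannot hold for the pair $(Y+a,a)$. Hence $Y+a\equiv Y$, and we may replace $Y$ by $Y+a$ in~\eqref{eq:claim}. Repeating this until $Y=A$, we obtain for all members $A$ and $X$ that
\begin{equation}\label{eq:mono}
A\subseteq\tau(X)\quad\text{implies}\quad u(A)\le u(X)\ \text{ and }\ \tau(A)\subseteq\tau(X).
\end{equation}
It follows that a member $X$ belongs to $C(B)$ if and only if $X\subseteq B\subseteq\tau(X)$. Here ``if'' comes from~\eqref{eq:mono}, and ``only if'' from the monotonicity of $v$.

Finally, let $A\subseteq B\subseteq U$. If $X\in C(B)$, then $A\subseteq\tau(X)$, and the member $Y$ in~\eqref{eq:claim} lies in $C(A)$. This is (S1). If $Y\in C(A)$, take $X\in C(Y\cup(B-A))$. Then $X\cap A\subseteq Y$ and $Y\cup(B-A)\subseteq\tau(X)$. By~\eqref{eq:mono}, also $A\subseteq\tau(Y)\subseteq\tau(X)$. So $X\subseteq B\subseteq\tau(X)$, and $X\in C(B)$. This is (S2). \eop

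To apply Theorem~\ref{thm:weak}, we need to find a candidate for $X'$ without scanning the list.

\begin{lemma}\label{lem:select}
For a regular list, preprocessing in time $O(|U|\cdot N\log N)$ provides the sets $\tau(X)$ of all members, the classes of $\equiv$, and a procedure $\Select(Z,A)$, defined for $A\subseteq U$ and members $Z\subseteq A$, with the following properties. It runs in time $O(|U|)$ and either fails or returns a member in $[Z,A]$. If the list is substitutable and $Z$ is contained in an element of $C(A)$, it returns an element of $C(A)$.
\end{lemma}
\pf Reversing the pointers of Lemma~\ref{lem:facets}, we fill an $N\times|U|$ table that tells whether $Y+a$ is a member and, if so, points to it. For a member $Y$ and $a\notin Y$, we have $v(Y+a)=u(Y+a)$ if $Y+a$ is a member, and otherwise
\[ v(Y+a)=\max\bigl(\{u(Y)\}\cup\{v(Y-y+a): y\in Y\}\bigr). \]
Taking the members in order of size, we tabulate these values, the sets
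\[ R(Y,a)=\{y\in Y: v(Y-y+a)=v(Y+a)\}, \]
and the number of elements of $Y$ smaller than $a$. Each pair $(Y,a)$ costs $O(|Y|+1)=O(\log N)$. The values determine the incidence vectors of the sets $\tau(Y)$. A radix sort of the pairs $(u(Y),\tau(Y))$ numbers the classes of $\equiv$ in time $O(|U|N)$.

The procedure starts with $Y=Z$ and takes the elements $a\in A-Z$ in turn. If $v(Y+a)=u(Y)$, it skips $a$. Otherwise, as long as $Y+a$ is not a member, it deletes from $Y$ an element of $R(Y,a)-Z$, and fails if there is none. Once $Y+a$ is a member, it inserts $a$ into $Y$. At the end it returns $Y$.

There are at most $|U|$ insertions, and hence at most $|U|$ deletions. To perform each in constant time, encode a subset of $Y$ by $|Y|\le\log N$ bits, the $i$-th bit standing for the $i$-th smallest element of $Y$. We store $R(Y,a)$ in this form and maintain the code of $Y-Z$. A change of $Y$ inserts or deletes one bit at a known position, which takes a constant number of shifts and Boolean operations. The position of an element of $R(Y,a)-Z$ is obtained from the conjunction of two codes and a table of lowest set bits with $N$ entries. The pointers to the members $Y-y$ are indexed by these positions.

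Now let the list be substitutable and let $Z$ be contained in an element of $C(A)$. Let $B$ consist of $Z$ and the elements treated so far. We claim that $Y\in C(B)$, which is true at the start. When $a$ is taken up, $v(Y+a)=v(B+a)$ by Lemma~\ref{lem:closure}(a). This settles the case that $a$ is skipped.

Otherwise, the deletions preserve both the value $v(Y+a)$ and the inequality $v(Y+a)>u(Y)$. So the claim is restored by the insertion, provided the procedure does not fail. At any stage, (S1) applied to $Y+a\subseteq A$ gives a $Y'\in C(Y+a)$ with $Z\subseteq Y'$. The inequality forces $a\in Y'$. If $Y+a$ is not a member, then $Y'$ misses some $y\in Y-Z$, and this $y$ belongs to $R(Y,a)$. Thus the procedure does not fail. \eop

\begin{corollary}\label{cor:weak}
Substitutability of an arbitrary weak preference list can be decided in time $O(|U|\cdot N\log N)$.
\end{corollary}
\pf Compute $\Y^*$ and preprocess it as in Lemma~\ref{lem:select}. There are at most $N\log N$ pairs $(X,x)$ with $x\in X\in\Y^*$. For each pair with $X-x\not\equiv X$, read $M(X,x)$ off the tables and compute $X'=\Select(X-x,M(X,x))$. Reject if the call fails or if $X'$ violates~\eqref{eq:weak}. This costs $O(|U|)$ per pair. By Theorem~\ref{thm:weak} and Lemma~\ref{lem:select}, all pairs pass if and only if $\Y^*$ is substitutable.

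If they do, $\Select(\emptyset,A)$ returns a best regular member contained in $A$. We accept if this member is strictly better than $A$ for every irregular member $A$. This is correct by Lemma~\ref{lem:regular} and takes time $O(|U|N)$. \eop

\noindent\textbf{Remarks.} The bound of Corollary~\ref{cor:linear} is optimal for deterministic algorithms in our input format. Let $|U|=m+1\ge 3$, fix $z\in U$, and list all subsets of $U-z$ in order of decreasing size. This list is coherent and substitutable. If any one occurrence of an element in a member is replaced by $z$, the list stays coherent but is no longer closed under subsets, and so is not substitutable. Hence all $m2^{m-1}$ occurrences must be read, and this number is $\Omega(L)$ as well as $\Omega(|U|N)$.

Corollary~\ref{cor:weak} settles the question at the end of~\cite{CM}, with a bound that does not depend on the size of the indifference classes. We do not know whether time $O(L)$ is attainable for incoherent strict lists or for lists with ties.

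\begin{thebibliography}{9}

\bibitem{ABH} H.~Aziz, M.~Brill, P.~Harrenstein, Testing substitutability of weak preferences, Mathematical Social Sciences 66 (2013) 91--94. arXiv:1201.0432.

\bibitem{BIK} K.~Bando, K.~Imamura, Y.~Kawase, Properties of path-independent choice correspondences and their applications to efficient and stable matchings, arXiv:2502.09265 (2025).

\bibitem{CM} C.~Croitoru, K.~Mehlhorn, On testing substitutability, arXiv:1805.07642 (2018).

\bibitem{EJ} P.~H.~Edelman, R.~E.~Jamison, The theory of convex geometries, Geometriae Dedicata 19 (1985) 247--270.

\bibitem{GM} G.~Gordon, E.~McMahon, Interval partitions and activities for the greedoid Tutte polynomial, Advances in Applied Mathematics 18 (1997) 33--49.

\bibitem{HIK} J.~W.~Hatfield, N.~Immorlica, S.~D.~Kominers, Testing substitutability, Games and Economic Behavior 75 (2012) 639--645.

\bibitem{Ko} G.~A.~Koshevoy, Choice functions and abstract convex geometries, Mathematical Social Sciences 38 (1999) 35--44.

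\bibitem{So} M.~Sotomayor, Three remarks on the many-to-many stable matching problem, Mathematical Social Sciences 38 (1999) 55--70.

\end{thebibliography}

\end{document}
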